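# Explaining Disparities Path by Path – Which Causal Explanation Formulas Can Be Computed from Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When an automated system treats two groups differently, an auditor needs to know which mechanisms produce the gap. The causal explanation formula of Zhang and Bareinboim (2018a) splits the gap into direct, indirect and spurious terms, each of which vanishes when its paths are absent. Audits often require a finer split, with terms that the data determine. We study this problem for acyclic structural causal models with finite-valued variables, a positive observational distribution and arbitrary unobserved confounding. For every diagram and every grouping of its open paths, causal and spurious alike, we prove that such a formula can be computed from the interventional distributions if and only if the diagram has no *masquerade*, a graphical obstruction that we define. In that case we give the formula explicitly. Otherwise, all measures with the vanishing property that experiments determine can be zero while the disparity is arbitrarily close to one. The same criterion is exact for observational data when no directed edge lies inside a confounded component. For arbitrary diagrams in which the attribute is an ancestor of the outcome, with the spurious paths kept as one group, we also characterize when a smooth observational formula exists. Finally, we show that deciding whether every path can have its own term is coNP-complete.

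## Introduction

Lenders, employers and courts increasingly rely on automated decisions, and these decisions often differ across protected groups. The size of the difference rarely settles a dispute. A gap that arises through a job qualification may be defended as a business necessity, while the same gap arising through a postal code may not. An audit must therefore divide the disparity among the paths that connect the protected attribute $X$ to the outcome $Y$. The division has to account for the whole disparity, it must not blame a mechanism that is absent, and it must be computable from the evidence.

The study of such divisions starts with Wright (1934), who wrote a covariance in a linear model as a sum over paths. Pearl (2001) separated direct from indirect effects without parametric assumptions. Zhang and Bareinboim (2018a) added a spurious effect and obtained the *causal explanation formula*, a three-term decomposition of the observed disparity. They identified its terms from observational data in their standard model.

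Later work has made the decomposition finer. The closest result is that of Zhang and Bareinboim (2018b), who decompose a covariance over all unblocked paths of a structural model. Their terms are counterfactual, and path-specific counterfactuals can fail to be identifiable even without unobserved confounding (Avin, Shpitser, and Pearl 2005; see also Shpitser 2013). Plečko and Bareinboim (2023) divide the spurious variation among exogenous sources and give sufficient conditions for identification. Saarela and Karvanen (2026) give identification conditions for ordered variance decompositions. Miles (2023) shows that a popular identifiable substitute for the indirect effect can be nonzero when nobody has a mediated effect. Díaz (2024) responds with identified measures for the four causal paths of a model with an intermediate confounder, under a unit-level null criterion stronger than the graphical one used here.

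These decompositions start from particular measures and then ask when those are identified. A negative answer leaves open whether other measures would succeed. We ask when *any* identifiable explanation formula exists. Our contributions are as follows, for acyclic models with finite domains and a positive observational distribution.

- We give a necessary and sufficient criterion, for every diagram and every grouping of its open paths, for an explanation formula to be computable from experiments (Thm. 1). Our formula is explicit. In the standard model it can be chosen to refine the three-term formula term by term, and its covariance version reduces to Wright's rule in linear models.
- We give exact criteria for observational data in two settings. The first covers every grouping when no directed edge lies inside a confounded component (Thm. 2). The second covers every diagram with a causal path, for smooth formulas that keep the spurious paths as one group (Thm. 3). We show that smoothness cannot be dropped there.
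- We determine the diagrams in which the original three-way split can be obtained from experiments, or smoothly from observations, under any definition of its terms. We also prove that deciding the existence of a path-by-path formula is coNP-complete.

## Preliminaries

**Definition 1 (SCM (Pearl 2000)).** A structural causal model $M$ has a finite set $V$ of observed variables, mutually independent exogenous variables $U$, and a function $f_v$ that determines each $v\in V$. Its diagram has an edge $u\to v$ if $u$ is an argument of $f_v$, and an edge $u\leftrightarrow v$ if $f_u$ and $f_v$ share an exogenous argument. The diagram has no directed cycle.

We fix a diagram $G$, which lists the edges that may be present, and distinct $X,Y\in V$. Subgraphs are identified with their edge sets. The class $\mathcal M(G)$ consists of the SCMs with finite observed domains and a positive observational distribution whose diagram is a subgraph of $G$. Every vertex counts as its own ancestor. The *districts*, or confounded components, of a graph are the connected components of its bidirected part, singletons included.

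For an assignment $\xi$ of values to $V$ and a set $S\subseteq V$, write

$$Q[S](\xi)=P\big(S=\xi_S\mid do(V\setminus S=\xi_{V\setminus S})\big).$$

By acyclicity, this is the probability that $f_v(\xi,U)=\xi_v$ for all $v\in S$. The *observational data* are $Q[V]$. The *experimental data* are all the $Q[S]$.

An *open path* is a path between $X$ and $Y$ with no collider. It is *causal* if it is directed from $X$ to $Y$, and *spurious* otherwise. The causal path $X\to Y$ is *direct*, and the other causal paths are *indirect*.

**Definition 2 (Total Variation).** For values $x_0\ne x_1$ and $y$, the total variation is $TV=P(y|x_1)-P(y|x_0)$.

With $W$ denoting the mediators, Theorem 1 of Zhang and Bareinboim (2018a) gives

$$TV=SE_{x_0,x_1}(y)+IE_{x_0,x_1}(y|x_1)-DE_{x_1,x_0}(y|x_1),\tag{1}$$

where

$$\begin{aligned}
SE_{x_0,x_1}(y)&=P(y_{x_0}|x_1)-P(y|x_0),\\
IE_{x_0,x_1}(y|x_1)&=P(y_{x_0,W_{x_1}}|x_1)-P(y_{x_0}|x_1),\\
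DE_{x_1,x_0}(y|x_1)&=P(y_{x_0,W_{x_1}}|x_1)-P(y|x_1).
\end{aligned}$$

Their Properties 1–3 say that each term vanishes when the model has no path of the corresponding type. We take these guarantees as the definition of an explanation.

**Definition 3 (Explanation Formula).** A *grouping* gives each open path of $G$ a label from a finite set. A label *occurs* in a subgraph if the subgraph contains a path with that label. An *explanation formula* is a family of real functions $\Phi_g$ on $\mathcal M(G)$, one for each label $g$, that is

- *exhaustive*: $\sum_g\Phi_g=TV$;
- *sound*: $\Phi_g(M)=0$ whenever $g$ does not occur in the diagram of $M$.

The formula is *experimental* or *observational* if its terms are determined by the corresponding data. An observational formula is *smooth* if, for each choice of domains, its terms extend to $C^\infty$ functions on the set of positive distributions.

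The *three-way* grouping has the labels direct, indirect and spurious. The *path-by-path* grouping gives every open path its own label.

## Pathwise Fairness Analysis

We begin with an audit that cannot succeed. A bank decides on a loan $Y$ using an applicant's occupation $W_1$ and address $W_2$. The protected attribute $X$ may affect both, and the two have an unobserved common cause. A court accepts the path $X\to W_1\to Y$, objects to $X\to W_2\to Y$, and asks for the share of each.

Let $X$ and $U$ be independent fair bits, and let $Y=W_1\oplus W_2$. The bank claims that $(W_1,W_2)=(X\oplus U,\,U)$. The plaintiff claims that $(W_1,W_2)=(U,\,X\oplus U)$. The two models agree in every experiment, and both have $TV=1$. The bank's model forces a sound measure of the second path to be zero at these data, and the plaintiff's model does the same for the first path. Nothing is left to explain the disparity. Flipping $W_1$ and $Y$ with a small probability makes the distribution positive and leads to the same conclusion.

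The two accounts differ only in where $X$ enters the district $\{W_1,W_2\}$. The next definition records what they share.

**Definition 4 (Outline).** A *link* of a subgraph $F\subseteq G$ is a pair $(v,C)$ such that $C$ is a district of $F$, $v\notin C$, and $F$ has a directed edge from $v$ into $C$. The *outline* of $F$ consists of its districts and its links. The subgraph is *trimmed* if every endpoint of an edge of $F$ is an ancestor in $F$ of $X$ or $Y$.

**Definition 5 (Masquerade).** A *masquerade* for a grouping is a nonempty family of trimmed subgraphs of $G$ with the same outline, each containing an open path, such that no label occurs in all of them.

The two diagrams in the loan example form a masquerade. We next build measures that work whenever there is none.

The *closure* $\overline F$ adds to $F$ every edge of $G$ with both ends in one district of $F$. For each link $(v,C)$, it also adds every directed edge of $G$ from $v$ into $C$. Closure preserves the outline and is monotone under inclusion. Two subgraphs have the same outline exactly when they have the same closure. We call $K$ *closed* if $\overline K=K$. In particular, $G$ is closed.

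Fix a baseline value for every variable, taking $x_0$ for $X$.

**Definition 6 (Restricted Disparity).** For closed $K$, the model $M_K$ is obtained from $M$ by two changes. Each district of $K$ receives its own independent copy of $U$, and each directed edge outside $K$ transmits the baseline value of its tail. The *restricted disparity* is

$$t(K)=\operatorname{Cov}_{M_K}\!\left(\frac{\mathbf 1\{X=x_1\}}{P(x_1)}-\frac{\mathbf 1\{X=x_0\}}{P(x_0)},\ \mathbf 1\{Y=y\}\right),$$

where $P(x_0)$ and $P(x_1)$ are computed in $M$. The *increment* $m(K)$ is defined recursively by

$$t(K)=\sum_{K'\subseteq K,\ K'\text{ closed}}m(K').\tag{2}$$

Interventions on edges appear in Janzing et al. (2013) and Shpitser and Tchetgen Tchetgen (2016), and independent copies of exogenous variables in Zhang and Bareinboim (2018b). Eq. 2 is Möbius inversion (Rota 1964). We restrict it to closed subgraphs because these can be evaluated by experiment.

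**Lemma 1.** *The distribution of $M_K$ is $\prod_C Q[C](\xi^C)$, where $C$ ranges over the districts of $K$. Here $\xi^C_v=\xi_v$ if $v\in C$ or $(v,C)$ is a link of $K$, and $\xi^C_v$ is the baseline value otherwise. Moreover, $t(G)=TV$.*

Let $\mathcal F(K)$ be the family of trimmed subgraphs that contain an open path and have closure $K$. A nonzero increment certifies that one of them is present.

**Lemma 2.** *If $m(K)\neq0$ in $M$, then the diagram of $M$ contains a member of $\mathcal F(K)$.*

## Explaining the Disparity

We first decompose the total variation using experiments, and then ask when observation is enough. Proofs are in the Appendix.

### Decomposing the Total Variation over Groups of Paths

If there is no masquerade, then for each nonempty $\mathcal F(K)$ some label occurs in all its members. Choose one and call it $\ell(K)$. This choice uses only the diagram and the grouping.

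**Theorem 1 (Pathwise Explanation Formula).** *For any diagram $G$ and any grouping, an experimental explanation formula exists if and only if there is no masquerade.*

*(a) If there is no masquerade, the following is such a formula:*

$$TV=\sum_g\Phi_g,\qquad \Phi_g=\sum_{K:\ \mathcal F(K)\ne\emptyset,\ \ell(K)=g}m(K).\tag{3}$$

*(b) If there is a masquerade, then for every $r\in(0,1)$ there is a binary model in $\mathcal M(G)$ with $TV=r$ at which every sound, experimentally determined measure of every group is zero.*

Thus Eq. 3 succeeds whenever any definition of the terms could succeed. When it fails, even an approximate formula is impossible, since sound measures can miss the entire disparity.

We next compare Eq. 3 with earlier formulas. Call $G$ *standard* if $V$ is partitioned into $Z,\{X\},W,\{Y\}$, no directed edge points backward in this order, and each bidirected edge lies inside $Z\cup\{X\}$ or inside $W$. This is the standard model of Zhang and Bareinboim (2018a) with the internal structure of $Z$ and $W$ displayed.

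**Property 1.** *Let $G$ be standard, and let the grouping refine the three-way grouping and have no masquerade. Then $\ell$ can be chosen so that the spurious, indirect and direct terms of Eq. 3 add up, respectively, to $SE_{x_0,x_1}(y)$, $IE_{x_0,x_1}(y|x_1)$ and $-DE_{x_1,x_0}(y|x_1)$.*

The construction also applies to real-valued variables with finite variances if we put $t(K)=\operatorname{Cov}_{M_K}(X,Y)$.

**Property 2.** *Suppose there is no masquerade. In a linear model, for any baselines and any $\ell$, this version of $\Phi_g$ is the sum of Wright's terms over the paths labeled $g$. Wright's term is the product of the path's coefficients, multiplied by the error covariance on its bidirected edge or, if it has none, by the variance of its source.*

### Identifying the Formula from Observational Data

In the following diagrams, observation does as well as experiment.

**Theorem 2 (Observational Formula, Any Grouping).** *Suppose that no directed edge of $G$ has both ends in one district. Then an observational explanation formula exists if and only if there is no masquerade, and in that case Eq. 3 is observational and smooth. If $G$ has no bidirected edges, every grouping has such a formula.*

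Without unobserved confounding, then, each causal and each spurious path can have its own identified term, even when the natural path-specific effects are not identified.

We now allow arbitrary confounding and keep the spurious paths together. Let $N$ be the set of vertices with a directed path to $Y$ that avoids $X$, so that $Y\in N$ and $X\notin N$. The *districts of $N$* are those of the subgraph induced on $N$.

**Definition 7 (Confusable Paths).** Two causal paths are *confusable* if they agree up to a vertex $v$, follow internally disjoint segments from $v$ to a later vertex, and agree from there on, and if the two successors of $v$ lie in the same district of $N$.

This condition is related to the recanting districts of Shpitser (2013), which concern the natural path-specific effects.

A *hedge* is a district $D$ of $N$ together with a set $S\supsetneq D$ such that $S$ is connected by its own bidirected edges and every vertex of $S$ has a directed path to $D$ inside $S$. We use the following known result. If no hedge involves $D$, then $Q[D]$ is a rational function of the observational distribution, with denominators that are positive at all positive distributions (Tian and Pearl 2002; Huang and Valtorta 2006). Having no hedge is also equivalent to identifiability of $P(y_x)$ (Shpitser and Pearl 2006; Huang and Valtorta 2006).

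**Theorem 3 (Formulas under Arbitrary Confounding).** *Let $X$ be an ancestor of $Y$ in $G$, and let one label be carried by exactly the spurious paths.*

*(a) An experimental explanation formula exists if and only if confusable paths always have the same label.*

*(b) A smooth observational explanation formula exists if and only if, in addition, there is no hedge.*

Among these groupings there is therefore a unique finest one with an experimental formula. Its causal groups are the classes generated by confusability.

The necessity in (b) does not follow from the non-identifiability of $P(y_x)$, because the causal terms of an explanation formula need not add up to the total effect. In fact, (b) is false without smoothness.

**Proposition 1.** *Let $G$ consist of $X\to W_1\to W_2\to Y$, the edges $Z_i\to X$ for $i=1,2,3$, and*

$$X\leftrightarrow Z_1\leftrightarrow W_2\leftrightarrow Z_2\leftrightarrow Y\leftrightarrow Z_3\leftrightarrow W_1.$$

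*The three-way grouping has an observational explanation formula, but no smooth one.*

## Applications

### Task 1. Separating Two Back-Door Paths

Take the standard model with single variables $Z$ and $W$ and no bidirected edges. Suppose that education $Z$ may legitimately enter a hiring decision, but should not act through location $W$. Eq. 1 puts $X\leftarrow Z\to Y$ and $X\leftarrow Z\to W\to Y$ in one term.

Choose $\ell$ as in Property 1, preferring the first of these paths to the second. With baseline $z^\circ$ and $d(z)=P(z|x_1)-P(z|x_0)$, Eq. 3 gives

$$\begin{aligned}
\Phi_{X\leftarrow Z\to Y}&=\sum_{z,w}\big(P(y|x_0,w,z)-P(y|x_0,w,z^\circ)\big)P(w|x_0,z)\,d(z),\\
\Phi_{X\leftarrow Z\to W\to Y}&=\sum_{z,w}P(y|x_0,w,z^\circ)P(w|x_0,z)\,d(z).
\end{aligned}$$

These add up to $SE_{x_0,x_1}(y)$. If the second is nonzero, the contested path is present.

### Task 2. Auditing under Unobserved Confounding

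A path confusable with $X\to Y$ must branch from it at $X$. Thm. 3 therefore settles the three-way case.

**Corollary 1.** *Let $X$ be an ancestor of $Y$. The three-way grouping lacks an experimental formula exactly when $X\to Y$ is in $G$ and $X$ has another child in the district of $N$ containing $Y$. It has a smooth observational formula exactly when it has an experimental one and there is no hedge.*

For their extended model, Zhang and Bareinboim (2018a) turn to counterfactual randomization. Corollary 1 shows that when $G$ contains $X\to Y$, $X\to W\to Y$ and $W\leftrightarrow Y$, no redefinition of the three terms would make ordinary experiments sufficient.

### Task 3. Checking Whether a Full Audit Is Possible

The conditions of Corollary 1 can be checked in polynomial time. For the finest grouping this is impossible unless P = NP.

**Theorem 4 (Complexity).** *Given $G$, $X$ and $Y$, deciding whether the path-by-path grouping has an experimental explanation formula is coNP-complete. The same holds for observational formulas on the diagrams of Thm. 2.*

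## Conclusion

We extended the causal explanation formula to every grouping of paths for which an experimental formula can exist, and characterized those groupings graphically. We also obtained exact observational criteria in the two settings of Thms. 2 and 3.

As with Eq. 1, the terms depend on baselines and on a convention for assigning interactions, and a zero term does not prove that its paths are absent. Eq. 3 may have exponentially many summands. Outside the two settings above, the observational problem remains open. This includes splitting the spurious paths in diagrams with directed edges inside districts.

## Appendix I. Proofs for Experimental Data

*Proof of Lemma 1.* A closed $K$ contains every edge of $G$ inside each of its districts $C$. For $v\notin C$, it contains either all or none of the directed edges of $G$ from $v$ into $C$. So the event $V=\xi$ in $M_K$ is the intersection, over $C$, of the events

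$$\{f_w(\xi^C,U^{(C)})=\xi_w\text{ for all }w\in C\},$$

where $U^{(C)}$ is the copy given to $C$. These events are independent and have probabilities $Q[C](\xi^C)$.

Distinct districts of $G$ already use disjoint exogenous variables, so $M_G$ has the distribution of $M$. The first argument of the covariance then has mean zero, which gives $t(G)=TV$. □

*Proof of Lemma 2.* Let $H$ be the diagram of $M$. For closed $K$, let $F_K$ be the part of $K\cap H$ induced on the ancestors of $\{X,Y\}$ in $K\cap H$. It is trimmed, and it increases with $K$.

We first show that $t(K)$ depends on $K$ only through $F_K$. The directed edges that transmit actual values to these ancestors are those of $F_K$. Now take two of the ancestors, $u$ and $v$, that share an exogenous variable in $M$, so that $u\leftrightarrow v\in H$. They read the same copy of it exactly when they lie in one district of $K$. Since $K$ is closed, this happens exactly when $u\leftrightarrow v\in F_K$. Thus $F_K$ determines the law of $(X,Y)$ in $M_K$.

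If $F_K$ has no open path, the ancestors of $X$ and of $Y$ in $F_K$ are disjoint and share no exogenous variable in $M_K$, so $t(K)=0$. The same holds for all closed $K'\subseteq K$, and hence $m(K)=0$.

Put $\sigma(K)=\overline{F_K}$. This map is monotone, and $\sigma(K)\subseteq K$. From $F_K\subseteq\sigma(K)\cap H\subseteq K\cap H$ we get $F_{\sigma(K)}=F_K$, so $t(\sigma(K))=t(K)$.

We claim that $m(K)=0$ whenever $\sigma(K)\ne K$. By induction on $K$, every $K'\subsetneq K$ with $m(K')\neq0$ satisfies $K'=\sigma(K')\subseteq\sigma(K)$. Eq. 2 then gives $t(K)=m(K)+t(\sigma(K))$, which proves the claim.

So $m(K)\ne0$ implies that $F_K\in\mathcal F(K)$, and $F_K\subseteq H$. □

The impossibility proofs use binary variables, with $x_0=0$ and $x_1=y=1$. They build on the parity models of Shpitser and Pearl (2006) and Evans (2021), and on perturbations of the uniform distribution as in Evans (2018). Write $\chi_A(\xi)=(-1)^{\sum_{v\in A}\xi_v}$, and let $\triangle$ denote symmetric difference.

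A *gadget* consists of a nonempty set $C\subseteq V$, a spanning tree of $C$ made of bidirected edges of $G$, and a set $E$ of directed edges of $G$ with heads in $C$ and distinct tails. Its *signature* is $A=C\,\triangle\,\mathrm{tails}(E)$.

An indexed family of subsets of $V$ is a *relay* if:

- $X$ and $Y$ each lie in exactly one member;
- every other vertex lies in zero or two members;
- the graph that joins intersecting members is connected.

**Lemma 3.** *Take gadgets with vertex sets $C_i$, signatures $A_i$ and real weights $\omega_i$. Suppose either that the $C_i$ are disjoint and $|\omega_i|<1$, or that all weights are sufficiently small. Then some model in $\mathcal M(G)$, using only edges of gadgets with nonzero weight, satisfies*

$$Q[S]=2^{-|S|}\sum_I\prod_{i\in I}\omega_i\chi_{A_i}\quad\text{for all }S\subseteq V.\tag{4}$$

*Here $I$ ranges over the index sets whose $C_i$ are pairwise disjoint and contained in $S$. If all the $C_i$ are disjoint and the signatures form a relay, then $TV=\prod_i\omega_i$.*

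*Proof.* To build the model, discard the gadgets of weight zero. Let $n_v$ count the remaining $C_i$ that contain $v$, and put $\theta_i=\omega_i\prod_{v\in C_i}n_v$. Under either hypothesis, $|\theta_i|<1$.

For gadget $i$, place independent fair bits on its tree edges, and let $R_{i,v}$ be the sum modulo 2 of the bits at $v$. At one vertex, add a private bit that equals zero with probability $(1+\theta_i)/2$. The tree bits map bijectively onto the vectors of even parity. Hence $(R_{i,v})_{v\in C_i}$ takes the value $\eta$ with probability

$$2^{-|C_i|}\big(1+\theta_i(-1)^{\sum_v\eta_v}\big),$$

and each of its proper subvectors is uniform.

A vertex with $n_v=0$ is a private fair bit. Every other vertex $v$ privately and uniformly selects an $i$ with $v\in C_i$. Its value is $R_{i,v}$ plus the values of its parents in $E_i$, modulo 2.

Given the selections, the probability defining $Q[S]$ is $2^{-|S|}\prod_i(1+\theta_i\chi_{A_i})$, where the product runs over those $i$ for which $C_i\subseteq S$ and all of $C_i$ selected $i$. Expand this product and average over the selections. The gadgets indexed by $I$ are all fully selected with probability $\prod_{i\in I}\prod_{v\in C_i}n_v^{-1}$ if they are disjoint, and with probability zero otherwise. This gives Eq. 4. Positivity follows from $|\theta_i|<1$.

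For the last claim, sum $Q[V]$ over the variables other than $X$ and $Y$. The term $I$ survives only if $\triangle_{i\in I}A_i\subseteq\{X,Y\}$. In a relay, such an $I$ contains all neighbors of its members, so it is empty or the whole family. Therefore $P(\xi_X,\xi_Y)=\frac14\big(1+(-1)^{\xi_X+\xi_Y}\prod_i\omega_i\big)$, and $TV=\prod_i\omega_i$. □

For a trimmed $F$, call $v$ an *exit* if $v\in\{X,Y\}$ or $F$ has a link $(v,C)$. Let $O_C$ be the set of exits in the district $C$. Call $C$ *active* if it contains an exit or has more than one vertex. These notions depend only on the outline. The active districts cover exactly the ancestors of $\{X,Y\}$ in $F$.

**Lemma 4.** *Let $F$ be trimmed and contain an open path. There are a set $\mathcal A$ of active districts and, for each $C\in\mathcal A$, a set $I_C$ of vertices with links into $C$, such that the sets $O_C\cup I_C$, $C\in\mathcal A$, form a relay.*

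*Proof.* Write $C(v)$ for the district of $v$. For each exit $v\notin\{X,Y\}$, choose a link $(v,\tau(v))$, put $v$ in $I_{\tau(v)}$, and draw an edge $e_v$ between $C(v)$ and $\tau(v)$. This defines a multigraph $\Gamma$ on the active districts. The two counting conditions of a relay hold, so we are done if $\Gamma$ is connected.

Every component of $\Gamma$ contains $C(X)$ or $C(Y)$. To see this, let $v$ be the topologically last vertex in its districts, and suppose $v\notin\{X,Y\}$. If $v$ is an exit, it has a child in $\tau(v)$. If not, it has a child in $C(v)$. Both contradict the choice of $v$.

In the remaining case there are two components, $\Gamma_X$ and $\Gamma_Y$. The open path supplies a link $(v,C')$ between them. By the symmetry of the statement in $X$ and $Y$, assume that $C(v)\in\Gamma_X$ and $C'\in\Gamma_Y$. Add $v$ to $I_{C'}$.

If $v=X$, discard $\Gamma_X$. What remains is a relay.

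Otherwise, keep from $\Gamma_X$ only the component of $C(X)$ in $\Gamma-e_v$. It contains at least one end of $e_v$. If it contains both, remove $v$ from $I_{\tau(v)}$. Now $v$ lies in exactly one set of the retained part and exactly one set of $\Gamma_Y$, and so connects the two. Every other $e_u$ has both ends retained or both discarded. The result is a relay. □

*Proof of Theorem 1.* (a) By Lemma 1, the terms are determined by experimental data, and $TV=\sum_Km(K)$. By Lemma 2, $m(K)=0$ when $\mathcal F(K)$ is empty, so Eq. 3 is exhaustive. If $\Phi_g\ne0$, then $m(K)\ne0$ for some $K$ with $\ell(K)=g$. The model's diagram then contains a member of $\mathcal F(K)$, in which $g$ occurs. So Eq. 3 is sound.

(b) Apply Lemma 4 to one member of the masquerade. The resulting sets serve for every member $F$, since all members have the same outline.

For each $C\in\mathcal A$, form a gadget inside $F$ as follows. Take a bidirected spanning tree of $C$, and one directed edge into $C$ from each vertex of $(C\setminus O_C)\cup I_C$. Such edges exist. A vertex of $I_C$ has a link into $C$. A vertex of $C\setminus O_C$ has a child in $F$ but no link, so that child is in $C$. The signature is $O_C\cup I_C$, whichever member $F$ is used.

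Give each gadget the weight $r^{1/|\mathcal A|}$. Lemma 3 yields models $M^F$, with diagrams inside $F$, that have identical experimental data and $TV=r$. For each label $g$, some member $F$ omits $g$. A sound measure of $g$ vanishes on that $M^F$. If the measure is experimentally determined, it vanishes on all these models. In particular, no sound experimental formula is exhaustive. □

*Proof of Property 1.* Let $G_1$ be $G$ without $X\to Y$, and let $G_0$ be $G$ without the directed edges leaving $X$. Both are closed. Consider a $K$ with $\mathcal F(K)\neq\emptyset$.

- If $K\not\subseteq G_1$, every member of $\mathcal F(K)$ contains $X\to Y$, because $\{Y\}$ is a district. Choose the direct label.
- If $K\subseteq G_1$ and $K\not\subseteq G_0$, restrict the members to $W\cup\{X,Y\}$. The restrictions are trimmed and have one outline. Each has an indirect path and no other kind of open path. Since they do not form a masquerade, they share an indirect label. Choose it.
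- If $K\subseteq G_0$, the label $\ell(K)$ is necessarily spurious.

By Eq. 2, the spurious, indirect and direct terms add up to $t(G_0)$, $t(G_1)-t(G_0)$ and $t(G)-t(G_1)$. Definition 6 gives

$$t(G_0)=P(y_{x_0}|x_1)-P(y|x_0),\qquad t(G_1)=P(y_{x_0,W_{x_1}}|x_1)-P(y|x_0).$$

Substituting gives the three terms of Eq. 1. □

*Proof of Property 2.* A trek is a pair of directed paths, ending at $X$ and $Y$, that start at one vertex or at the two ends of a bidirected edge. Its weight is the product of its coefficients times the error variance or covariance at its start. By the trek form of Wright's rule, $t(K)$ is the total weight of the treks in $K$. The solution of Eq. 2 is unique, so $m(K)$ is the total weight of the treks whose edge set has closure $K$.

The edge set of a trek is trimmed and contains exactly one open path. If the two legs are disjoint, this path is the trek itself. Otherwise it consists of the two legs from their last common vertex onward. So $\ell(K)$ must be the label of this path.

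It remains to sum the treks that give one fixed path. A path with a bidirected edge comes from a single trek. For a path with source $v$, the portions above $v$ range over all treks from $v$ to $v$, whose weights sum to $\operatorname{Var}(v)$. In both cases we obtain Wright's term. □

## Appendix II. Proofs for Observational Data and Complexity

*Proof of Theorem 2.* Each district $C$ of a closed subgraph lies in a district $D$ of $G$. By Tian and Pearl (2002), $Q[D]$ is the product, over $v\in D$, of the conditional probability of $v$ given its predecessors in a topological order. No vertex of $D$ is a parent of another, so $Q[C]$ is obtained by summing $Q[D]$ over $D\setminus C$. By Lemma 1, Eq. 3 is observational and smooth.

Conversely, an observational formula is experimental, so Thm. 1 applies.

Finally, without bidirected edges the outline determines the subgraph, so there is no masquerade. □

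*Proof of Theorem 3.* We proceed in three steps.

**Step 1: Sufficiency.** Let $TE=P(y_{x_1})-P(y_{x_0})$. Following Plečko and Bareinboim (2023), take $TV-TE$ as the spurious term. It is sound by the back-door criterion. We must divide $TE$ among the causal labels.

Let $G^*$ consist of the edges inside $N$ and the directed edges from $X$ into $N$. Every parent of a vertex of $N$ lies in $N\cup\{X\}$. For a set $B$ of links of $G^*$, let $K_B$ consist of the edges inside districts of $N$ and the edges that realize links in $B$.

Let the directed edges of $G^*$ outside $K_B$ transmit baselines, and let $e(B)$ be the difference in the probability of $y$ between $do(x_1)$ and $do(x_0)$ in this model. As in Lemma 1, $e(B)$ is a polynomial in the $Q[D]$, where $D$ ranges over the districts of $N$. It is therefore determined by experiments, and it is a smooth observational quantity when there is no hedge. Put

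$$\Delta(B)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}e(B'),\qquad\text{so that}\qquad TE=\sum_B\Delta(B).$$

Fix $B$. For each $v$ with a link in $B$, choose one such link $(v,\tau(v))$. For the other $v\in N$, let $\tau(v)$ be the district of $N$ containing $v$. Call a causal path *consistent* if $X$ has a link in $B$ and the successor of each $v\neq Y$ on the path lies in $\tau(v)$.

All consistent paths have the same label. Suppose that two of them, $\pi$ and $\pi'$, first diverge at $v$. Let $\pi''$ follow $\pi'$ until it next meets $\pi$, and then follow $\pi$. This path is consistent and is confusable with $\pi$. It also shares a longer initial segment with $\pi'$ than $\pi$ does. Repeating the step reaches $\pi'$ without changing the label.

Assign $\Delta(B)$ to this label whenever a consistent path exists. Exhaustiveness and soundness both follow once we show that $\Delta(B)\ne0$ forces the model's diagram $H$ to contain a consistent path.

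Suppose $\Delta(B)\neq0$. Then $X$ has a link in $B$, since otherwise $e(B')=0$ for every $B'\subseteq B$. Call a vertex *live* if it is an ancestor of $Y$ in $K_B\cap H$. Every link in $B$ is realized by an edge of $H$ with a live head. Otherwise, removing that link would change no $e(B')$, and the terms of $\Delta(B)$ would cancel in pairs.

Now start at $X$. From a vertex $v$ with a link in $B$, follow an edge of $H$ to a live vertex of $\tau(v)$. A live vertex $v\ne Y$ with no link in $B$ has a live child in $K_B\cap H$, which lies in its own district $\tau(v)$; move to that child. By acyclicity we reach $Y$, along a consistent path in $H$.

**Step 2: Confusable paths must share a label.** Let $\pi$ and $\pi'$ be confusable, diverging at $v$. For each $u\in(N\cup\{X\})\setminus\{Y\}$, choose one edge from $u$ into $N$. Use the edge of $\pi$ if $u$ is on $\pi$, and the edge of $\pi'$ if $u$ is only on $\pi'$.

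Let $F$ consist of these edges and all bidirected edges inside $N$. Obtain $F'$ by replacing the edge leaving $v$ with that of $\pi'$. The two subgraphs are trimmed and have the same outline. Their only open paths are $\pi$ and $\pi'$, respectively. If the labels differ, $\{F,F'\}$ is a masquerade, and Thm. 1 rules out a formula.

**Step 3: A hedge rules out smooth formulas.** Let $(D,S)$ be a hedge. Since $D$ is a district of $N$, the connected set $S$ has a vertex outside $N$. A directed path from that vertex to $D$ must contain $X$. So $S$ contains a directed path

$$X=u_0\to u_1\to\dots\to u_k,\qquad u_k\in D,\quad u_1,\dots,u_{k-1}\in N\setminus D.$$

By acyclicity, none of $u_0,\dots,u_{k-1}$ is $Y$. For each $u\in(N\cup\{X\})\setminus\{Y\}$, choose a child $c(u)\in N$, with $c(u_i)=u_{i+1}$ for $i<k$.

*Small gadgets.* Partition $N$ into $D$ and singletons. Give each block $C$ a gadget whose directed edges are the $u\to c(u)$ with $c(u)\in C$. Its signature is $A_C=C\,\triangle\,c^{-1}(C)$. These signatures form a relay. The counting conditions are immediate, and connectivity holds because iterating $c$ leads to $Y$.

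*Large gadgets.* Let $T=(S\cap N)\setminus D$. For $J\subseteq T$, put

$$A^J=A_D\,\triangle\,\big(\triangle_{v\in J}A_{\{v\}}\big)=(D\cup J)\,\triangle\,c^{-1}(D\cup J).$$

We build a gadget $\gamma_J$ on $S$ with signature $A^J$. It needs one edge into $S$ from each $u\in S\,\triangle\,A^J$. Use $u\to c(u)$ whenever $c(u)$ is defined and lies in $S$. This covers every $u\in A^J\setminus S$ and every $u\in D\setminus A^J$, since for these vertices $c(u)\in D\cup J$. Any remaining $u$ lies in $S\setminus D$, and has a child in $S$ by the definition of a hedge.

Give the weight $a_v$ to the block $\{v\}$ for $v\in T$, the weight $b$ to $D$, and the weight $s_J$ to $\gamma_J$. Give a fixed small weight $\delta>0$ to each block outside $S$. The set $S$ meets exactly the blocks $D$ and $\{v\}$, $v\in T$. So, for small weights, Lemma 3 gives the observational distribution

$$P_{a,q}=2^{-|V|}\prod_{v\in N\setminus S}(1+\delta\chi_{A_{\{v\}}})\Big[\prod_{v\in T}(1+a_v\chi_{A_{\{v\}}})+\sum_{J\subseteq T}q_J\chi_{A^J}\Big],$$

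where $q_J=s_J+b\,a^J$ and $a^J=\prod_{v\in J}a_v$.

Suppose that a smooth observational formula exists. Let $\varphi(a,q)$ be the sum of its causal terms at $P_{a,q}$. This function is smooth near the origin. We evaluate it on two families of models.

First, let all $s_J=0$. No edge of the model has an arrowhead at $X$, so there is no spurious path and $\varphi=TV$. By Lemma 3,

$$\varphi\big(a,(b\,a^J)_J\big)=\kappa\,b\,a^T,\qquad\kappa=\delta^{|N\setminus S|}>0.$$

Differentiating in $b$ at $b=0$ gives $\sum_Ja^J\,\partial_{q_J}\varphi(a,0)=\kappa a^T$. Differentiating once in every $a_v$ at $a=0$ then gives

$$\sum_{J\subseteq T}\Big(\partial_{q_J}\prod_{v\in T\setminus J}\partial_{a_v}\Big)\varphi(0,0)=\kappa.\tag{5}$$

Second, fix $J$. Set $b=0$, set $a_v=0$ for $v\in J$, and set $s_{J'}=0$ for $J'\neq J$. Let $j<k$ be the largest index with $u_j\notin J$, which exists because $X\notin J$. Then $u_j\notin D\cup J$ and $u_{j+1}\in D\cup J$, so $u_j\in S\cap A^J$. Hence $u_j$ is not a tail in $\gamma_J$. The only small gadget with tail $u_j$ is that of the block containing $u_{j+1}$, and its weight is zero.

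Thus $u_j$ has no child in this model, and each earlier $u_i$ has no child other than $u_{i+1}$. The model has no causal path, so $\varphi=0$ for all small values of $q_J$ and $(a_v)_{v\in T\setminus J}$. The $J$-th summand of Eq. 5 is therefore zero. This holds for every $J$, which contradicts $\kappa>0$. □

*Proof of Proposition 1.* Here $N=\{W_1,W_2,Y\}$, and its districts are singletons. The pair $(\{Y\},V)$ is a hedge, so Thm. 3 rules out a smooth formula.

Set the direct term to zero. Set the indirect term to $TV$ if some model in $\mathcal M(G)$ without a spurious path generates the observed distribution $P$, and to zero otherwise. Let the spurious term be the remainder. Only the soundness of the indirect term needs proof. So suppose that $TV\ne0$ and that $P$ is generated both by a model $M$ with no causal path and by a model $M'$ with no spurious path.

In $M'$ we have $TV=TE$. Hence $M'$ contains the causal path, $Q[W_1]$ depends on $X$, and $Q[W_2]$ depends on $W_1$.

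A hedge for $\{W_1\}$ would lie in $\{W_1,Z_3\}$, and a hedge for $\{W_2\}$ would lie in $\{X,Z_1,W_2,Z_2\}$. Neither set contains a parent of the vertex in question, so neither hedge exists. Both kernels are therefore identified, and $M$ contains $X\to W_1\to W_2$. It follows that $M$ lacks $W_2\to Y$. In $M$, the triple $(Y,Z_2,Z_3)$ is then independent of the exogenous arguments of $X$ and $Z_1$. So $P(y|x,z_2,z_3)$ does not depend on $x$.

Let $A$ be the set of parents of $X$ among $Z_2,Z_3$ in $M'$, and let $B=\{Z_2,Z_3\}\setminus A$. The ancestors of $X$ in $M'$ share no exogenous variable with $W_1$, $W_2$ or $Y$, because there is no spurious path. They share none with $B$, because $G$ has no such edge. So $(X,A)$ is independent of $(Y_x,B)$, and $P(y|x,a,b)=P(y_x|b)$ does not depend on $a$.

By positivity, $P(y|x,a,b)$ is therefore a function of $b$ alone. Since $B$ is independent of $X$, we get $TV=0$, a contradiction. □

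*Proof of Theorem 4.* By Thms. 1 and 2, it suffices to show that the existence of a masquerade is in NP and is NP-hard on the diagrams of Thm. 2.

For the path-by-path grouping, a family has no common label exactly when its intersection has no open path. Given a masquerade, keep, for each edge outside the intersection, one member that omits it. This leaves a masquerade of polynomial size, which can be checked in polynomial time.

For hardness, take a CNF formula with $n\ge1$ variables and clauses $c_1,\dots,c_p$. Use the vertices $X,Y,Z,W,W'$, one vertex for each clause, and one vertex for each of the $2n$ literals. The edges are:

- $Z\to W\to X$ and $Z\to W'\to X$;
- the bidirected path $W\leftrightarrow c_1\leftrightarrow\dots\leftrightarrow c_p\leftrightarrow W'$;
- an edge from each clause to each of its literals, and from each literal to $X$;
- edges from $Z$ to both literals of variable 1, from both literals of variable $i$ to both literals of variable $i+1$, and from both literals of variable $n$ to $Y$.

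No directed edge lies inside a district.

Suppose that the formula has a satisfying assignment. Let $F$ contain the bidirected path, the edges $Z\to W\to X$ and $W'\to X$, and the path from $Z$ to $Y$ through the false literals. For each clause, add an edge to one of its true literals and the edge from that literal to $X$. Obtain $F'$ by replacing $Z\to W$ with $Z\to W'$. The two subgraphs are trimmed and have the same outline. Each has exactly one open path, and these paths differ. So they form a masquerade.

Conversely, let $F$ belong to a masquerade. In this diagram, subgraphs with the same outline can differ only in the edges $Z\to W$ and $Z\to W'$, and only if they contain the whole bidirected path. So $F$ contains that path, and every open path of $F$ uses one of those two edges. Such a path has source $Z$ and reaches $Y$ through one literal of each variable. Fix one, and declare its literals false.

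No clause is an ancestor of $Y$ in $F$. Otherwise, let $c_j$ be the first that is. Its predecessor on the bidirected path is not an ancestor of $Y$. Since $F$ is trimmed, that predecessor has a directed path to $X$, and this path contains no ancestor of $Y$. Joining it, through the bidirected edge, to a directed path from $c_j$ to $Y$ gives an open path that avoids $Z$. This is a contradiction.

Since $F$ is trimmed, each clause has a child in $F$. That child is a literal of the clause and is not an ancestor of $Y$, so it is true. The formula is satisfiable. □
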